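\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\wi}{w_{\rm init}}
\newcommand{\wf}{w_{\rm fin}}
\newcommand{\qq}{\tfrac14}
\newcommand{\eps}{\varepsilon}

\title{Minimum-energy speed planning with a deadline is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a vehicle with bounded force and bounded power that must cover a given path within a given time, using as little energy as possible. This is the basic problem of eco-driving and of optimal train control. We prove that it is NP-hard, both in continuous form and after the usual discretization. The result holds for every fixed vehicle whose critical speed is below one quarter of its drag-limited top speed. It needs no speed limits and no slopes on which the vehicle can stall. We also show that one hill can make the Pareto front of travel time and energy non-convex, so that weighted sums miss part of it, and that $2n$ hills can produce exactly $\binom{2n}{n}$ optimal speed profiles. The slopes we use exceed those for which the problem is convex by less than the aerodynamic drag at the critical speed.
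\end{abstract}

\section{Introduction}

Travel time and energy consumption are the two main objectives in planning the speed of a vehicle. Ardizzoni, Consolini, Laurini and Locatelli~\cite{ACLL} showed that, under a condition on the slope, their weighted sum can be minimized by a convex program, although the power constraint is not convex. They traced the Pareto front by varying the weight, and asked whether feasibility alone makes their relaxation exact. Behind this is a question that does not depend on the choice of relaxation: is the trade-off between time and energy always a convex problem in disguise? We show that it is not.

In the units derived in Appendix~\ref{app}, the constraints on a path $[0,S]$ are
\begin{align}
&w'(s)=F(s)-w(s)-g(s),\label{dyn}\\
&-F_0\le F(s)\le \Phi(w(s)),\qquad \Phi(w)=\min\{F_0,w^{-1/2}\},\label{force}\\
&w(s)\ge0,\qquad w(0)=\wi,\qquad w(S)\text{ free, or }w(S)=\wf.\label{bc}
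\end{align}
Here $w$ is the squared speed and $F$ is the traction or braking force. The term $-w$ is the aerodynamic drag, and the \emph{grade} $g$ collects gravity and rolling resistance. Traction is limited by force below the \emph{critical squared speed} $\bar w=F_0^{-2}$, and by power above it. Travel time and energy are
\[
T(w)=\int_0^S w^{-1/2}\,ds,\qquad E(w)=\int_0^S\max\{\eta F,F\}\,ds,
\]
where $\eta\in[0,1]$ is the efficiency of regenerative braking. A \emph{profile} is a Lipschitz function $w$ with $T(w)<\infty$ that satisfies \eqref{dyn}--\eqref{bc}, the first two almost everywhere. The problem with deadline $t$ is
\begin{equation}\label{prob}
E^*(t)=\inf\{E(w):\ w\text{ is a profile},\ T(w)\le t\}.
\end{equation}

We also treat the discretization of~\cite{ACLL}, with step $h>0$. There $s$ ranges over multiples of $h$, $w'$ is the forward difference, and integrals are left Riemann sums. We keep the same notation for it, and refer to the continuous problem as the case $h=0$.

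\subsection{Literature review}

\subsubsection{Convex speed planning}
Squared speed as a function of position is a standard variable for making minimum-time problems convex~\cite{Ver}. For problems involving energy, exactness of convex relaxations is studied, under various models and assumptions, in \cite{Lu,Moehle,Heuts,ACLL,CLL}. The closest result is the critical-speed condition of~\cite{ACLL}, which for $h\to0$ reads $g\le F_0-\bar w$. That paper also gives an instance with an inexact relaxation, but the instance is infeasible. Its mechanism, a run-up at full power before a slope climbed at full force, is the starting point of our construction.

NP-hardness is known when the route must be chosen together with the speed~\cite{FD,BASP}. We know of no earlier hardness result for Problem~\eqref{prob}, which has one vehicle, one path and no discrete decisions.

\subsubsection{Optimal train control}
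With $\wi=\wf=0$, Problem~\eqref{prob} is the classical train control problem~\cite{How,Khm,LG}; see \cite{HKP} for a recent account of the model and of its use in driver advice systems. Howlett, Pudney and Vu~\cite{HPV} showed that the point at which to apply full power before a steep hill minimizes a local functional. Our function $H$ below is a functional of this kind. Uniqueness of the optimal strategy is studied in~\cite{AHPV}, and is stated in~\cite{Key} for a general model with a non-increasing traction bound. The cost--time curve is convex on level track~\cite{AHP}. Our results show that this convexity does not extend to hilly track. They also show that uniqueness cannot follow from monotonicity of the traction bound and convexity of the resistance alone.

\subsection{Statement of contribution}
Fix a vehicle with $F_0>4$. Consider piecewise constant grades with $0\le g<F_0$, so that the vehicle can start from rest anywhere. Theorem~\ref{main} gives the following.
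\begin{enumerate}
\item Deciding whether a deadline and an energy budget can both be met is NP-hard.
\item On a path with one hill, $E^*$ can be non-convex. For an interval of deadlines, no weighted sum of $T$ and $E$ yields an optimal profile.
\item The number of optimal profiles can be exponential in the number of hills.
\end{enumerate}
The hardness is of the ordinary (weak) kind. Unless $\mathrm P=\mathrm{NP}$, it excludes algorithms that are polynomial in the number of required digits. It does not exclude approximation schemes, and it is not a claim about minimizing a single weighted sum.

\subsubsection{Paper organization}
Section~\ref{sec:ref} reduces planning over separated hills to one scalar variable per hill. Section~\ref{sec:main} constructs hills with two optimal profiles, proves the theorem, and compares it with the convex case. Section~\ref{sec:concl} concludes.

\section{Reformulation for paths with separated hills}\label{sec:ref}

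Fix rational numbers $F_0>4$, $\eta\in[0,1]$, $\wi\in[0,\qq]$ and, if the final speed is prescribed, $\wf\in[0,\qq]$. For $h>0$ we assume that $\wi>0$, that the final speed is free as in~\cite{ACLL}, that $1/h$ is an integer, and that $h(1+F_0^3/2)\le\frac12$.

Put $\varphi(w)=\Phi(w)-w$, extended affinely to $w<0$. Then $-1-F_0^3/2\le\varphi'\le-1$, $\varphi(\qq)=\frac74$ and $\varphi(1)=0$. A \emph{full-traction solution} is a solution of $x'=\varphi(x)-g$. Every profile satisfies $w'\le\varphi(w)-g$, so
\begin{equation}\label{comp}
w(s_0)\le x(s_0)\ \Rightarrow\ w\le x\text{ after }s_0,\qquad
w(s_0)\ge x(s_0)\ \Rightarrow\ w\ge x\text{ before }s_0 .
\end{equation}
For $h>0$ this holds because the step $x\mapsto x+h(\varphi(x)-g)$ is strictly increasing. In particular, $w<1$ when $g\ge0$.

We work with
\[
J=T+4E,\qquad L(w)=w^{-1/2}+4w-3 .
\]
The function $L$ is strictly convex, with minimum $L(\qq)=0$. Its remainder after linearization at $r$ is
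\begin{equation}\label{breg}
B(w,r)=w^{-1/2}-r^{-1/2}+\frac{w-r}{2r^{3/2}}\ \ge\ w^{1/2}\,(w^{-1/2}-r^{-1/2})^2 .
\end{equation}
Indeed, $B=(\alpha-\beta)^2(2\alpha+\beta)/(2\alpha^2)$ with $\alpha=w^{-1/2}$ and $\beta=r^{-1/2}$.

A \emph{hill} is given by positive integers $d,R$ and grades $\frac74<g_1<g_2<F_0$. In local coordinates it occupies the block $I=[-R,d+d^2+1)$. The grade is $g_1$ on the first ramp $[0,d)$, $g_2$ on the second ramp $[d,d+d^2)$, and $0$ elsewhere. We require that the full-traction solution with $x(0)=1$ satisfy $x(d)<\qq$.

For $u\in[\qq,1)$, let $x$ be the full-traction solution with $x(0)=u$, and set
\[
r_u=\max\{x,\qq\}\text{ before the ramps},\quad r_u=x\text{ on the ramps},\quad r_u=\min\{x,\qq\}\text{ after the ramps}.
\]
Thus $u$ measures the run-up. The function $r_u$ satisfies \eqref{dyn}--\eqref{force} with $F\ge0$, is at least $\varphi^{-1}(g_2)>0$, and equals $\qq$ at the right end of $I$. Call $u$ \emph{admissible} if also $r_u(-R)=\qq$. Define
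\[
\tau(u)=\int_I r_u^{-1/2},\qquad W(u)=\int_I r_u,\qquad H(u)=\int_I L(r_u)=\tau(u)+4W(u)-3|I| .
\]

\begin{lemma}\label{dom}
For every profile $w<1$ and every hill there is $u\in[\qq,1)$ such that $L(w)\ge L(r_u)+B(w,r_u)$ on $I$.
\end{lemma}
\begin{proof}
We have $L(w)-L(r)=B(w,r)+L'(r)(w-r)$, so it suffices to obtain $(r_u-\qq)(w-r_u)\ge0$. If $w(0)\le\qq$, take $u=\qq$ and use \eqref{comp}.

Otherwise $w$ crosses $\qq$ on the first ramp, by \eqref{comp} and the definition of a hill. If $h=0$, let $x$ be the full-traction solution through a crossing point $(s_0,\qq)$. If $h>0$, choose $s_0$ with $w(s_0)>\qq\ge w(s_0+h)$, and let $x(s_0)$ be the smaller of $w(s_0)$ and the value from which one full-traction step leads to $\qq$. In both cases $u=x(0)$ lies in $[\qq,w(0)]$. Up to $s_0$ we have $r_u\ge\qq$ and $w\ge x$. After $s_0$ we have $r_u\le\qq$ and $w\le x$. Finally, $r_u=x$ wherever $r_u\neq\qq$.
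\end{proof}

The next lemma handles the end of the path. For $h=0$ it is the usual hold--coast--brake strategy, verified with its adjoint variable.

\begin{lemma}\label{end}
Consider the profiles on $[0,3]$ with $g=0$, the given final condition and arbitrary initial speed. Put $Z(w)=4w(0)+J(w)$. There is such a profile $r$, with $r(0)=\qq$, for which $Z(w)\ge Z(r)+\int_0^3B(w,r)$ for all $w$.
\end{lemma}
\begin{proof}
Let $h=0$. We define $r$, its force $F_r$ and a multiplier $\pi$ in three consecutive phases:
\[
r=F_r=\qq,\ \ \pi=4;\qquad
F_r=0,\ \ \pi=\frac{3-r^{-1/2}}{r};\qquad
F_r=-F_0,\ \ \pi=\frac{3+4\eta F_0-r^{-1/2}}{F_0+r}.
\]
The third phase starts when $\pi=4\eta$. We stop as soon as $\pi=0$ if the final speed is free, and as soon as $r=\wf$ otherwise. The last two phases have total length at most $\log\frac94+\frac1{16}<1$, and the first fills the rest of $[0,3]$.

The function $\pi$ is continuous and non-increasing, and $\pi'=\pi-\frac12r^{-3/2}$. Moreover, $F_r$ minimizes $4\max\{\eta F,F\}-\pi F$ over $F\ge-F_0$. Hence the integrand of $J(w)-J(r)$ is at least
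\[
B(w,r)-\tfrac12r^{-3/2}(w-r)+\pi(F-F_r)=B(w,r)+\big(\pi(w-r)\big)' .
\]
The product $\pi(w-r)$ tends to $0$ at $s=3$. For $\wf=0$ this follows from $\pi=O((3-s)^{-1/2})$ and $w-r=O(3-s)$. Integration gives the claim.

Let $h>0$. By \eqref{dyn},
\[
Z(w)-9=\int_0^3L(w)+4w(3)+4(1-\eta)\int_0^3\max\{-F,0\}.
\]
Let $r$ minimize this coercive convex function subject only to $w\ge0$ and $F\ge-F_0$. The convex function $Z-\int B(\cdot,r)$ has the same directional derivatives at $r$ as $Z$, so it too is minimized at $r$. This is the required inequality.

Replace $r$ by $\min\{r,\qq\}$, and then by $s\mapsto\max_{s'\ge s}r(s')$. After each operation, every force is nonnegative or at least its previous value, and no term of $Z$ has increased. So we may take $r\le\qq$ and non-increasing. Then $F_r\le\qq$, and $r$ is a profile.

Suppose that $r(0)<\qq$. If $F_r(s_1)>0$ for some $s_1$, adding a small positive multiple of $(1-h)^{s/h}$ at the nodes $s\le s_1$ decreases $Z$. Otherwise $r(s)\le e^{-s}/4$, so $Z(r)-9\ge L(e^{-2}/4)>2$, whereas the constant profile $\qq$ has $Z-9=1$. Both cases contradict optimality.
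\end{proof}

A \emph{path with $n$ hills} consists of a piece of length $1$ with $g=0$, then $n$ blocks, then a piece of length $3$ with $g=0$.

\begin{proposition}\label{dec}
For a path with $n$ hills there are constants $T_0,J_0$ such that
\[
\widetilde T=T_0+\sum_i\tau_i(u_i),\qquad \widetilde J=J_0+\sum_iH_i(u_i)
\]
have the following properties. If all $u_i$ are admissible, the $r_{u_i}$ join with fixed first and last pieces into a profile with $T=\widetilde T$ and $J=\widetilde J$. Conversely, for every profile $w$ there are $u_1,\dots,u_n\in[\qq,1)$ with
\begin{equation}\label{key}
J(w)\ \ge\ \widetilde J+\frac{(T(w)-\widetilde T)^2}{T(w)} .
\end{equation}
If $h=0$ and $J(w)=\widetilde J$, then $w$ is the concatenation of these pieces.
\end{proposition}
\begin{proof}
On the first piece let $r$ be the minimum of $\qq$ and the full-traction solution from $\wi$. By \eqref{comp}, the inequality of Lemma~\ref{dom} holds there too. On the blocks and on the last piece, take $r$ from Lemmas~\ref{dom} and~\ref{end}. Using $\max\{\eta F,F\}\ge F$ and \eqref{dyn} on $[0,S-3]$, we get
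\[
J(w)\ge\int_0^{S-3}\big(L(w)+3+4g\big)-4\wi+Z(w|_{[S-3,S]}),
\]
with equality if $F\ge0$ on that interval. Let $\widetilde J$ be the right-hand side evaluated at $r$, and let $\widetilde T=\int r^{-1/2}$. These have the stated form, and $J(w)\ge\widetilde J+\int B(w,r)$. Now apply \eqref{breg} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}\label{bits}\rm
Let a rational function and an interval range over a fixed compact family in which the denominator does not vanish on the interval. The integral can be evaluated to $p$ bits in time polynomial in $p$: split the interval into a bounded number of pieces and integrate geometrically convergent Taylor series. For $h=0$, the contributions of the first and last pieces to $T_0$ and $J_0$ reduce to such integrals in the variable $\sqrt w$, with algebraic limits. For $h>0$ they are fixed algebraic numbers. So $T_0$ and $J_0$ are computable to $p$ bits in polynomial time when the grades are rational.
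\end{remark}

\section{Main results}\label{sec:main}

\begin{question}
Suppose that the vehicle cannot stall anywhere on the path. Can Problem~\eqref{prob} be solved in polynomial time? Is $E^*$ convex? Is the optimal profile unique?
\end{question}

\begin{theorem}\label{main}
Fix the vehicle and the boundary conditions as in Section~\ref{sec:ref}. Let $h=0$, or let $h>0$ be fixed and sufficiently small. Consider piecewise constant grades $0\le g<F_0$ with integer breakpoints.
\begin{enumerate}
\item[(a)] Given a rational grade $g$ and rational numbers $t,\mathcal E$, it is NP-hard to decide whether some profile has $T\le t$ and $E\le\mathcal E$.
\item[(b)] There are a path with one hill and times $t_1<t_2$ such that $E^*$ lies strictly above its chord on $(t_1,t_2)$. For $t\in(t_1,t_2)$ and $\lambda\ge0$, no minimizer of $T+\lambda E$ solves Problem~\eqref{prob}.
\item[(c)] If $h=0$, then for every $n$ there are a path with $2n$ hills and a deadline for which Problem~\eqref{prob} has exactly $\binom{2n}{n}$ optimal profiles.
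\end{enumerate}
\end{theorem}

The idea is as follows. On the first ramp the vehicle is limited by power. Its speed approaches an equilibrium and keeps only an exponentially small trace of the run-up. On the second ramp it is limited by force and moves very slowly, so this trace becomes a saving of time of order one. The saving is a strongly convex function of the run-up. As a result, a short and a long run-up can be equally good while all intermediate ones are worse. Each hill then encodes one binary choice.

In Sections~\ref{sec:cost} and~\ref{sec:wells} we take $h=0$.

\subsection{The cost of a long hill}\label{sec:cost}
For $b\in(1/F_0,\qq)$, $\theta>0$ and a large integer $d$, set
\[
g_1=b^{-1}-b^2,\qquad k=1+\frac1{2b^3},\qquad \eps=\theta^{-2}e^{-2kd},\qquad g_2=F_0-\eps .
\]
The equilibria on the two ramps are $b^2>\bar w$ and $\eps<\bar w$, and $k=-\varphi'(b^2)$. Let $y$ solve $y'=g_1-\varphi(y)$ with $y(0)=\qq$. We write $u=y(X)$ for $X\in[0,X_{\max})$, where $y(X_{\max})=1$, and regard $H,\tau,W$ as functions of $X$. On the first ramp $r_u(s)=y(X-s)$.

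For $t\le0$ we have $0<y(t)-b^2\le e^t$, and $y''/y'=-\varphi'(y)$. Hence $e^{-kt}y'(t)$ converges as $t\to-\infty$, locally uniformly in $b$, to a continuous function $\kappa(b)>0$. Put $c=\theta\kappa(b)/(F_0-g_1)$ and
\[
A(X)=\frac{g_1L(u)}{\varphi(u)},\qquad
G(X)=A(X)-L(b^2)-ce^{kX},\qquad
\Omega(X)=\frac{g_1(u-\frac14)}{\varphi(u)}+\qq-b^2 .
\]

\begin{lemma}\label{lim}
Let $(b,\theta)$ range over a compact set. For every $\bar u<1$ close enough to $1$ there is $R$ such that, for all large $d$, these data define a hill, every $u\le\bar u$ is admissible, and $H\ge H|_{X=0}+1$ for $u\ge\bar u$. Moreover, as $d\to\infty$, uniformly for $u\le\bar u$,
\[
H_X\to G\ \text{ together with its first derivatives in $X$ and $\theta$},\qquad W_X\to\Omega .
\]
\end{lemma}
\begin{proof}
For large $d$ we have $d>X_{\max}$ and $g_1<g_2$, so the data define a hill. Let $z=y(X-d)$ and $q$ be the values of $r_u$ at the ends of the two ramps. If $u$ is admissible and $f$ is smooth with $f(\qq)=0$, then
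\begin{equation}\label{quad}
\int_If(r_u)\,ds=\int_{1/4}^u\frac{f}{\varphi}+\int_z^u\frac{f}{g_1-\varphi}+\int_q^z\frac{f}{g_2-\varphi}+\int_q^{1/4}\frac{f}{\varphi},
\end{equation}
where the limits are determined by
\begin{equation}\label{len}
\int_{1/4}^u\frac{dw}{g_1-\varphi}=X,\qquad\int_z^u\frac{dw}{g_1-\varphi}=d,\qquad\int_q^z\frac{dw}{g_2-\varphi}=d^2 .
\end{equation}
Thus $u_X=g_1-\varphi(u)$, $z_X=g_1-\varphi(z)$ and $q_X=\rho\,(g_2-\varphi(q))$, where $\rho=z_X/(g_2-\varphi(z))$. Differentiating \eqref{quad} gives
\begin{equation}\label{der}
\frac{\partial}{\partial X}\int_If(r_u)\,ds=\frac{g_1f(u)}{\varphi(u)}-(1-\rho)f(z)-\rho\,\frac{g_2f(q)}{\varphi(q)} .
\end{equation}
Below $\bar w$ the dynamics is linear, so
\[
q=\eps+(\bar w-\eps)\exp\Big(\int_{\bar w}^z\frac{dw}{g_2-\varphi}-d^2\Big).
\]
Therefore $q-\eps$ and its first derivatives in $z$ and $\theta$ are $O(e^{-d^2})$, while $1/\eps=e^{O(d)}$. It follows that $g_2L(q)/\varphi(q)-L(\eps)$ tends to $0$ together with these derivatives. Also,
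\[
z\to b^2,\quad z_X,\rho=O(e^{-kd}),\quad \rho L(\eps)\to ce^{kX},\quad
\frac{\rho_X}{\rho}=-\varphi'(z)(1-\rho)\to k,\quad\frac{\rho_\theta}{\rho}\to0,
\]
and $\partial_\theta L(\eps)/L(\eps)\to1/\theta$. These estimates are uniform on $[0,X_{\max})$. Taking $f=L$ and $f(w)=w-\qq$ in \eqref{der} gives the two limits.

It remains to choose $\bar u$ and $R$. The part of $H$ coming from $s\ge0$ does not depend on $R$. Its derivative is \eqref{der} with $f=L$ and with the first term replaced by $L(u)$. So its oscillation over $[0,X_{\max})$ is at most a constant $C_0$ independent of $d$. The part coming from $s<0$ is non-decreasing in $u$, and equals $\int_{1/4}^uL/\varphi$ for admissible $u$. This integral diverges as $u\to1$. It suffices to take $\int_{1/4}^{\bar u}L/\varphi\ge C_0+1$ and $R\ge1+\int_{1/4}^{\bar u}dw/\varphi$.
\end{proof}

\subsection{The limit cost has two minimizers}\label{sec:wells}
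For $X\ge0$, the functions $y,A,G,\Omega$ depend only on $b$ and $c$, and not on $F_0$. We may therefore study them for all $b\in(0,\qq)$.

\begin{proposition}\label{wells}
For each $b\in(0,\qq)$ there is $c^*(b)>0$ such that, for $c=c^*(b)$, the function $X\mapsto\int_0^XG$ has exactly two global minimizers $0<X_-<X_+$, and $G'(X_\pm)>0$. The functions $c^*$, $X_\pm$ and
\[
D(b)=\int_{X_-}^{X_+}\Omega\,dX>0
\]
are real analytic in $b$, and $D$ is not constant on any interval.
\end{proposition}
\begin{proof}
Write $G=e^{kX}(\psi-c)$ with $\psi=e^{-kX}(A-L(b^2))$. Then $\psi(0)<0$, and $\psi\to+\infty$ at $X_{\max}$. We first determine the sign of $\psi'$.

Let $v=\sqrt u$, $\sigma=\frac35$ and $\nu(v)=(1-\sigma v)/(1-v^3)$. Then $L(u)/\varphi(u)=5\nu(v)-4$ and $A-L(b^2)=5g_1(\nu(v)-\nu(b))$. Set
\[
P_1=3v^2-\sigma(1+2v^3),\qquad P_2=1+bv(v+b),\qquad P_3=v^2+bv+b^2-\sigma P_2 .
\]
Direct calculation gives
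\[
\nu'(v)=\frac{P_1}{(1-v^3)^2},\qquad v_X=\frac{(v-b)P_2}{2bv^2},\qquad\nu(v)-\nu(b)=\frac{(v-b)P_3}{(1-v^3)(1-b^3)} .
\]
Consequently,
\[
e^{kX}\psi'=\frac{5g_1(v-b)}{2bv^2(1-v^3)^2}\,Q(v),\qquad Q=P_1P_2-\beta v^2(1-v^3)P_3,\qquad\beta=\frac{1+2b^3}{b^2(1-b^3)} .
\]
With $\omega=1-\sigma b$, the polynomial $Q$ is
\begin{align*}
Q={}&-\sigma-\sigma b^2v+\big[3-\sigma b+\beta(\sigma-b^2)\big]v^2-\big[2\sigma-3b^2+\beta\omega b\big]v^3\\
&-\big[\beta\omega-3b+2\sigma b^2\big]v^4-\big[2\sigma b+\beta(\sigma-b^2)\big]v^5+\beta\omega b\,v^6+\beta\omega\,v^7 .
\end{align*}
All brackets are positive, since $\beta>b^{-2}>16$ and $\omega>0.85$. By Descartes' rule of signs, $Q$ has at most three positive roots, counted with multiplicity.

We have $Q(0)<0<Q(1)$. Also $Q(\frac12)>0$, because $P_1(\frac12)=0$ and $\nu(\frac12)=\frac45<\nu(b)$. At $v=\frac78$ we have $P_2<\frac54$, and
\[
\frac{P_1}{v^2(1-v^3)}<3.54,\qquad
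\frac{\beta P_3}{P_2}=\beta\Big(v^2-\sigma+\frac{b(v+b)(1-v^3)}{P_2}\Big)>\frac{0.1656}{b^2}+\frac{0.231}{b}>3.57 .
\]
So $Q(\frac78)<0$. Hence $Q$ has exactly two roots $v_1<\frac78<v_2$ in $[\frac12,1]$, and both are simple.

Thus $\psi$ increases, then decreases, then increases. At its critical points $\psi=e^{-kX}A'/k$, which is positive because $L/\varphi$ has positive derivative on $(\qq,1)$. For $c$ strictly between the two critical values, $G$ has three simple zeros and sign pattern $-,+,-,+$. Let $X_-$ and $X_+$ be the outer zeros. The integral $\int_{X_-}^{X_+}G$ is positive when $c$ is near the lower critical value and negative when $c$ is near the upper one. Its derivative in $c$ is $-\int_{X_-}^{X_+}e^{kX}dX<0$. Let $c^*(b)$ be its unique zero. This gives the two minimizers, and analyticity follows from the implicit function theorem.

Finally, as $b\to0$ we have $Q/\beta\to-v^2(1-v^3)(v^2-\sigma)$, so $v_2\to1$. Since $u_X\le g_1$,
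\[
D(b)\ge\int_{49/64}^{v_2^2}\frac{u-\frac14}{\varphi(u)}\,du\longrightarrow\infty .
\]
An analytic function on $(0,\qq)$ with this property is not constant on any interval.
\end{proof}

\subsection{Hills that encode a binary choice}
Given $\Delta,C>0$ and $\xi\ge0$, we call a hill a \emph{$(\Delta,\xi)$-switch}, with constant $C$ and data $H_*,\tau_*$, if the following hold.
\begin{enumerate}
\item[(S1)] For each $\chi=\pm1$, some admissible $u$ has $|H(u)-H_*|\le\xi$ and $|\tau(u)-\tau_*-\chi\Delta|\le\xi$.
\item[(S2)] For every $u\in[\qq,1)$, $\ \min_{\chi=\pm1}(\tau(u)-\tau_*-\chi\Delta)^2\le C\,(H(u)-H_*+\xi)$.
\end{enumerate}

\begin{proposition}\label{switch}
Let $h=0$, or let $h>0$ be fixed and sufficiently small. There are integers $d,R$ and rationals $C$ and $0<\Delta_{\min}<\Delta_{\max}$ with the following properties.
\begin{enumerate}
\item[(i)] For each $\Delta\in[\Delta_{\min},\Delta_{\max}]$ there is a $(\Delta,0)$-switch for which $H$ has exactly two minimizers.
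\item[(ii)] Given rationals $\Delta\in[\Delta_{\min},\Delta_{\max}]$ and $\xi\in(0,1)$, one can compute in polynomial time a $(\Delta,\xi)$-switch whose $g_1,g_2,H_*,\tau_*$ are rational and uniformly bounded.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof for $h=0$]
Let $\theta^*(b)$ be the value of $\theta$ for which $c=c^*(b)$. Fix $b_0\in(1/F_0,\qq)$ and small disjoint compact intervals $K_\pm\subset(0,X_{\max})$ around $X_\pm(b_0)$. Choose a small rectangle $\mathcal R=[b',b'']\times[\theta',\theta'']$ around $(b_0,\theta^*(b_0))$ such that $\theta'<\theta^*(b)<\theta''$ on $[b',b'']$ and $D(b')\ne D(b'')$. Take $\bar u$ larger than $y$ on $K_+$. By Lemma~\ref{lim} and Proposition~\ref{wells}, the following holds uniformly on $\mathcal R$ for all large $d$:
\begin{quote}
$(*)$ $H$ is strongly convex on each of $K_\pm$, with an interior, admissible minimizer $X^\pm$. Outside $K_-\cup K_+$, it exceeds both values $H(X^\pm)$ by a fixed positive amount.
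\end{quote}
Define
\[
\Lambda=H(X^+)-H(X^-),\qquad\Theta=2\big(W(X^+)-W(X^-)\big).
\]
As $d\to\infty$, the derivative $\Lambda_\theta=\int_{X^-}^{X^+}H_{X\theta}\,dX$ converges uniformly to a negative function. The functions $\Lambda$ and $\Theta$ also converge uniformly, and on the curve $\theta=\theta^*(b)$ their limits are $0$ and $2D(b)$.

Fix a large $d$. The zero set of $\Lambda$ is then a graph $\theta=\theta(b)$ over $[b',b'']$, along which $\Theta$ is positive and not constant. Splitting \eqref{quad}--\eqref{len} at $\bar w$ shows that all these functions are real analytic. After shrinking $[b',b'']$, we may assume that $\Theta(b,\theta(b))$ has nonvanishing derivative. Choose $[\Delta_{\min},\Delta_{\max}]$ in the interior of its range.

At a point with $\Lambda=0$ and $\Theta=\Delta$, we have $\tau(X^-)-\tau(X^+)=2\Delta$. So (S1) holds with $\xi=0$, $H_*=H(X^\pm)$, and $\tau_*$ the mean of the two times. Condition (S2) holds with a uniform constant $C_1\ge1$. On $K_\pm$ this follows from strong convexity and the Lipschitz continuity of $\tau$. Elsewhere it follows from the gap in $(*)$ and the boundedness of $\tau$. This proves (i).

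For (ii), note that $d$ is now a constant, so $z-b^2$ and $q-\eps$ are bounded away from zero. By Remark~\ref{bits} and bisection in \eqref{len}, we can evaluate $H,W,\tau,H_X$ on $K_\pm\times\mathcal R$ to $p$ bits in time polynomial in $p$. Three further nested bisections solve $H_X=0$ for $X^\pm$, $\Lambda=0$ for $\theta$, and $\Theta=\Delta$ for $b$. In each equation the relevant derivative is bounded away from zero, so $O(p)$ steps at precision $p+O(1)$ suffice.

We thus obtain rational approximations to the numbers $g_1,g_2,H_*,\tau_*$ of an exact switch. On compact sets of hills, $H(u)$ and $\tau(u)$ are Lipschitz in $(g_1,g_2)$, uniformly in $u$. With $p=\log_2(1/\xi)+O(1)$, the rounding changes $H(u)-H_*$ and $\tau(u)-\tau_*$ by at most $\xi/2$. It does not affect admissibility. The result is a $(\Delta,\xi)$-switch with $C=2C_1$.
\end{proof}

\begin{proof}[Proof for $h>0$]
We mark discrete quantities by a superscript $h$ and keep the parametrization $u=y(X)$. For fixed $d$, Euler's method gives $H^h\to H$ and $W^h\to W$ uniformly as $h\to0$. The only part of $(*)$ that needs an argument is strong convexity, because $\varphi$ has a corner at $\bar w$.

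Write $H^h=U^h(X)+V^h(z^h(X))$, where $U^h$ and $V^h$ are the contributions of $s<d$ and $s\ge d$. Split $H$ in the same way. For $s\le d$, the function $r_u$ stays in the region where $\varphi$ is smooth, and there the Euler solutions converge with two derivatives in $X$. So $z^h\to z$ in $C^2$. The function $L(\max\{\cdot,\qq\})$ is $C^{1,1}$, and its second derivative has a single jump, which the solutions cross transversally. So $U^h$ is $C^{1,1}$ and $(U^h)''\to U''$ in $L^\infty(K_\pm)$.

Next, $V^h(z)=h\sum_jf(x_j(z))$, where $x_j$ is the full-traction sequence with $x_0=z$, and $f=L(\min\{\cdot,\qq\})$ is convex and non-increasing. Mollify $\varphi$ for the moment. This preserves the bounds on $\varphi'$ and the bound $\varphi''\le\frac34F_0^5$. With primes denoting derivatives in $z$, we have $0<x_j'\le(1-h)^j$ and
\[
\frac{x_j''}{x_j'}=\sum_{i<j}\frac{h\varphi''(x_i)\,x_i'}{1+h\varphi'(x_i)}\le C_2:=\tfrac32F_0^5 .
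\]
Hence $(V^h)''\ge C_2(V^h)'$. Equivalently, $V^h$ is a convex function of $e^{C_2z}$, and this property survives removal of the mollification. When convex functions converge to a $C^1$ function, their subgradients converge locally uniformly. The chain rule therefore gives, in the sense of distributions on $K_\pm$,
\begin{align*}
H^h_{XX}&\ge U''+V'(z)\,(z_{XX}+C_2z_X^2)-o(1)\\
&=H_{XX}-\big(V''(z)-C_2V'(z)\big)z_X^2-o(1)\qquad(h\to0).
\end{align*}
By \eqref{quad}, $V'(z)=\big(L(z)-g_2L(q)/\varphi(q)\big)/(g_2-\varphi(z))$. The estimates in Lemma~\ref{lim} give $V',V''=O(e^{kd})$ and $z_X^2=O(e^{-2kd})$. Choosing first $d$ large and then $h$ small, we obtain $(*)$ for $H^h$, uniformly on $\mathcal R$.

The functions $\Lambda^h,\Theta^h$ are thus continuous and converge uniformly to $\Lambda,\Theta$. Consider a thin strip around the graph $\theta=\theta(b)$. For small $h$, $\Lambda^h$ has opposite signs on its upper and lower sides, and $\Theta^h-\Delta$ has opposite signs on its two ends, for all $\Delta\in[\Delta_{\min},\Delta_{\max}]$. The Poincar\'e--Miranda theorem gives a point with $\Lambda^h=0$ and $\Theta^h=\Delta$. Part (i) follows as before.

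Now fix $h$, a rational $C_1$, and a compact rational box of hills and data containing these exact switches. Consider the statement that a given sub-box contains the numbers $(g_1,g_2,H_*,\tau_*)$ of a $(\Delta,0)$-switch with constant $C_1$. It is a fixed first-order formula over the reals, with rational coefficients, in $\Delta$ and the corners of the sub-box. By the Tarski--Seidenberg theorem it is equivalent to a fixed Boolean combination of polynomial inequalities, so it can be tested in polynomial time. Repeated halving of the box locates an exact switch to $p$ bits. Rounding as before proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\emph{Part (a).} We reduce from the following NP-complete form of \textsc{Partition}~\cite[Problem SP12]{GJ}: given positive integers $a_1,\dots,a_n$ with $n$ even, are there signs $\chi_i=\pm1$ with $\sum\chi_i=\sum\chi_ia_i=0$? Put
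\[
\delta=\frac{\min\{\Delta_{\min},\,\Delta_{\max}-\Delta_{\min}\}}{\sum_ia_i},\qquad\Delta_i=\Delta_{\min}+\delta a_i .
\]
If the signs solve the instance, then $\sum\chi_i\Delta_i=0$. Otherwise $|\sum\chi_i\Delta_i|\ge\delta$.

Let $\xi=c_0\delta^2/n^2$, where $c_0$ is a small rational constant, and let $\zeta=(n+1)\xi$. Build a path whose $i$-th hill is a $(\Delta_i,\xi)$-switch. Compute rationals $\widehat T$ and $\widehat J$ within $\xi$ of $T_0+\sum\tau_{*,i}$ and $J_0+\sum H_{*,i}$, respectively. Set
\[
t=\widehat T+\zeta,\qquad\mathcal E=\tfrac14(\widehat J-\widehat T+2\zeta).
\]
By Proposition~\ref{switch} and Remark~\ref{bits}, this takes polynomial time. Both the length of the path and $t$ are $O(n)$.

Suppose that the partition exists. By (S1) and Proposition~\ref{dec}, some profile has $|T-\widehat T|\le\zeta$ and $J\le\widehat J+\zeta$. It satisfies $T\le t$ and $E=(J-T)/4\le\mathcal E$.

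Conversely, let a profile satisfy $T\le t$ and $E\le\mathcal E$. Then $J\le\widehat J+3\zeta$. Take the $u_i$ from Proposition~\ref{dec}. By \eqref{key},
\begin{equation}\label{slack}
\sum_i\big(H_i(u_i)-H_{*,i}+\xi\big)+\frac{(T-\widetilde T)^2}{T}\ \le\ J-\widehat J+\zeta\ \le\ 4\zeta .
\end{equation}
Every term on the left is nonnegative, by (S2). Hence $J\ge\widehat J-\zeta$ and $T=J-4E\ge\widehat T-3\zeta$, so $|T-\widehat T|\le3\zeta$. Inequality \eqref{slack} also gives $|T-\widetilde T|\le\sqrt{4t\zeta}$. Let the signs $\chi_i$ attain the minima in (S2). By \eqref{slack} and the Cauchy--Schwarz inequality,
\[
\Big|\widetilde T-\widehat T-\sum_i\chi_i\Delta_i\Big|\le\xi+\sqrt{4Cn\zeta}.
\]
Together these bounds give $|\sum\chi_i\Delta_i|=O(n\sqrt\xi)=O(\sqrt{c_0}\,\delta)$, with a constant independent of the instance. For small $c_0$ this is less than $\delta$, so the signs solve the instance.

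\medskip
\emph{Part (b).} Use one $(\Delta,0)$-switch. Put $\bar J=J_0+H_*$, $t_1=T_0+\tau_*-\Delta$ and $t_2=t_1+2\Delta$. Every profile has $J\ge\bar J$, and equality is attained at both times $t_1,t_2$. So the chord of $E^*$ is $t\mapsto(\bar J-t)/4$.

Fix $t\in(t_1,t_2)$, and suppose that a profile has $T\le t$ and $4E\le\bar J-t+\zeta$. Then $J\le\bar J+\zeta$ and $T\ge t-\zeta$. By \eqref{key} and (S2), $T$ is within $O(\sqrt\zeta)$ of $t_1$ or $t_2$, which is impossible for small $\zeta>0$. Thus $E^*(t)$ is strictly above the chord. It follows that no minimizer of $T+\lambda E$ has its travel time in $(t_1,t_2)$.

A minimizer that meets the deadline $t$ therefore has $T\le t_1$, and so $E\ge E^*(t_1)$. But $E^*(t)<E^*(t_1)$. Indeed, along the admissible $r_u$ the energy is $W(u)$ plus a constant, and $W$ is strictly increasing. The minimizer of $H$ with time $t_1$ is the larger of the two. Decreasing it slightly saves energy and keeps the time below $t$.

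\medskip
\emph{Part (c).} Use $2n$ copies of a switch from Proposition~\ref{switch}(i). Put $t=T_0+2n\tau_*$ and $\bar J=J_0+2nH_*$. Every profile with $T\le t$ has $4E\ge\bar J-t$, with equality exactly when $J=\bar J$ and $T=t$. By Proposition~\ref{dec}, the first condition says that the profile is a concatenation using one of the two minimizers of $H$ on each hill. The second says that each minimizer is used $n$ times. \qed

\begin{remark}\rm
For $h=0$, parts (b) and (c) do not depend on the corner of $\Phi$. Their proofs apply to any non-increasing Lipschitz traction bound that is constant near $0$ and equals $w^{-1/2}$ on $[w_0,\infty)$ for some $w_0<\frac1{16}$. One takes $b^2>w_0$ and, in the formula for $q$, replaces $\bar w$ by a positive point of the constant range. Analyticity for finite $d$ was needed only for (a).
\end{remark}

\subsection{Comparison with the convex case}
The critical-speed condition and the relaxation below are those of~\cite{ACLL}. We include a short proof of exactness for the problem with a deadline, to show how little room there is between the convex case and Theorem~\ref{main}.

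\begin{proposition}\label{convex}
Let $h=0$ and $g\le F_0-\bar w$. Let the final speed be free, or let $\wf\le\bar w$. Then $E^*(t)$ is the value of the convex problem obtained by replacing \eqref{force} with $|F|\le F_0$, and $T$ with $T_{\rm rel}=\int\max\{w^{-1/2},F\}$. In particular, $E^*$ is convex.
\end{proposition}
\begin{proof}
On profiles, $T_{\rm rel}=T$. Let $w$ be feasible for the relaxation. Let $\tilde w(s)$ be the minimum, over $s_0\le s$, of the value at $s$ of the full-traction solution through $(s_0,w(s_0))$. Then $\tilde w\le w$ is Lipschitz and satisfies $\tilde w'\le\varphi(\tilde w)-g$. Its force $\tilde F$ equals $F$ almost everywhere on $\{\tilde w=w\}$. On a component of $\{\tilde w<w\}$, with endpoints $s_1<s_2$, it is the full-traction solution from $(s_1,w(s_1))$.

We must have $w(s_1)\ge\bar w$, since otherwise $w$ satisfies \eqref{force} near $s_1$ and \eqref{comp} gives $w\le\tilde w$ there. As $g\le\varphi(\bar w)$, we get $\tilde w\ge\bar w$ on the whole component. Therefore
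\[
\int_{s_1}^{s_2}\tilde w^{-1/2}=\int_{s_1}^{s_2}\tilde F=\tilde w(s_2)-w(s_1)+\int_{s_1}^{s_2}(\tilde w+g)\le\int_{s_1}^{s_2}F .
\]
The bound $\tilde w\ge\bar w$ also shows that a final condition $\wf\le\bar w$ is preserved. So $\tilde w$ is a profile with $T(\tilde w)\le T_{\rm rel}(w)$ and $E(\tilde w)\le E(w)$.
\end{proof}

The problem is thus convex for grades up to $F_0-\bar w$, and NP-hard once all grades below $F_0$ are allowed. The relative distance between the two bounds is $F_0^{-3}$. The thermal Fiat 500 on dry asphalt considered in~\cite{ACLL} has $F_0\approx6.5$, so this distance is about $0.36\%$.

\section{Conclusions and future developments}\label{sec:concl}
A force limit and a power limit together suffice to make minimum-energy driving with a deadline NP-hard. They also produce non-convex Pareto fronts and exponentially many optimal profiles. Some restriction such as the critical-speed condition is therefore required by the problem itself, whatever relaxation is used.

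Our hills are long and close to the traction limit, and we have not optimized the constants. It remains to locate the exact threshold for convexity between $F_0-\bar w$ and $F_0$. It would also be useful to treat vehicles with $F_0\le4$ and resistances with a term linear in speed, and to measure the gap to the convex envelope of $E^*$ for heavy trains on real ruling grades.

\appendix
\section{Problem derivation}\label{app}
Consider a vehicle with mass $M$, drag coefficient $\Gamma$, maximum power $P_{\max}$, friction coefficient $\mu$ and rolling coefficient $c_r$. Let $\alpha(s)$ be the slope angle and $a_g$ the gravitational acceleration. In physical units the squared speed satisfies
\[
\tfrac M2\,w'=F-\Gamma w-Ma_g(\sin\alpha+c_r),\qquad|F|\le\mu Ma_g,\qquad F\sqrt w\le P_{\max}.
\]
Let $v_\infty=(P_{\max}/\Gamma)^{1/3}$ be the drag-limited top speed. Measure speed in units of $v_\infty$, force in units of $\Gamma v_\infty^2$, and length in units of $M/(2\Gamma)$. This gives \eqref{dyn}--\eqref{force} with
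\[
g=\frac{Ma_g(\sin\alpha+c_r)}{\Gamma v_\infty^2},\qquad F_0=\frac{\mu Ma_g}{\Gamma v_\infty^2}=\frac{v_\infty}{\bar v},
\]
where $\bar v=P_{\max}/(\mu Ma_g)$ is the critical speed. The model of~\cite{ACLL} has $M$ in place of $M/2$, which only changes the unit of length. It also allows speed limits; on our paths any limit of at least $v_\infty$ is inactive. For its thermal Fiat 500, $v_\infty=50$ m/s and $\bar v\approx7.6$ m/s.

\end{document}
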